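# A Short Convergence Proof for a Metric Projection Algorithm for Strict Pseudocontractions under a Necessary Boundedness Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Chang and Wang (2012) stated that a metric projection algorithm for finitely many strict pseudocontractions converges strongly to the nearest common fixed point. We show that the statement is false as printed: it fails for a nonexpansive mapping on an unbounded domain in Hilbert space. We then prove, for a closed convex domain in a uniformly convex and smooth Banach space, that the conclusion holds exactly when a boundedness condition used tacitly in their proof is satisfied. The condition is automatic on bounded domains, and it can be dropped if the algorithm is truncated. Our proof uses a midpoint estimate and a half-space in place of Bruck's inequality and the demiclosedness principle.

## 1. Introduction

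Throughout, $E$ is a smooth real Banach space, $J:E\to E^*$ is its normalized duality mapping, and $C\subset E$ is nonempty, closed and convex. For $\lambda\in(0,1)$, a *$\lambda$-strict pseudocontraction* of $C$ is a mapping $T:C\to C$ satisfying

$$
\langle Tu-Tv,J(u-v)\rangle\le\|u-v\|^2-\lambda\|(I-T)u-(I-T)v\|^2,\qquad u,v\in C. \tag{1.1}
$$

In a Hilbert space, (1.1) with $\lambda=1/2$ says precisely that $T$ is nonexpansive.

Nakajo and Takahashi [1] approximated fixed points of nonexpansive mappings in Hilbert spaces by projecting one initial point onto a sequence of convex sets. Xu [2] carried this method to Banach spaces with generalized projections. In 2008, Matsushita and Takahashi [3] gave a Banach space version that keeps the metric projection and uses closed convex hulls of approximate fixed points. Their scheme was adapted to asymptotically nonexpansive mappings on bounded domains by Dehghan [4], and to two nonexpansive mappings by Kang and Wang (see [5, (1.7)]).

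In 2012, Liu, Chang and Wang [5] considered $\lambda_i$-strict pseudocontractions $T_1,\dots,T_N$ whose set $\mathcal F$ of common fixed points is nonempty. Their algorithm is

$$
\begin{aligned}
x_0&=x\in C,\qquad y_n=\sum_{i=1}^N\alpha_{n,i}T_ix_n,\\
S_n&=\Big\{z\in C:\sum_{i=1}^N\|z-T_iz\|\le t_n\|x_n-y_n\|\Big\},\\
C_n&=\overline{\operatorname{co}}\,S_n,\qquad x_{n+1}=P_{C_n}x,\qquad n\ge0,
\end{aligned} \tag{1.2}
$$

where $\overline{\operatorname{co}}$ is the closed convex hull, $P$ is the metric projection, and

$$
\alpha_{n,i}\in[0,1],\qquad \sum_{i=1}^N\alpha_{n,i}=1,\qquad t_n\in(0,1),\qquad t_n\to0. \tag{1.3}
$$

Their main result [5, Theorem 3.2] asserts that $x_n\to P_{\mathcal F}x$ when $E$ is uniformly convex and 2-uniformly smooth. (Convexity of $C$ is omitted from that statement, but it is used in its proof and is what keeps the iterates in $C$.)

That assertion cannot be proved as it stands, because Example 3.5 below refutes it. The proof in [5] uses, without stating it, the following condition:

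> **(B)** There are a bounded set $B\subset C$ and points $w_n\in\overline{\operatorname{co}}\,(S_n\cap B)$ such that $\|x_{n+1}-w_n\|\to0$.

In this paper we give a short proof that, in any uniformly convex and smooth space, $x_n\to P_{\mathcal F}x$ if and only if (B) holds. Thus the added hypothesis excludes only cases in which the conclusion of [5] is false. It holds automatically when $C$ is bounded. We also show that a truncated form of (1.2) converges with no boundedness hypothesis.

The proofs in [4, 5] show that convex combinations of arbitrarily many approximate fixed points are again approximate fixed points, and then apply a demiclosedness principle. The first step uses Bruck's inequality [6], whose proof rests on the nontrivial Rademacher type of uniformly convex spaces (see [7]). We avoid this step. We place the approximate fixed points lying in $B$ in a closed half-space, which then contains their closed convex hull as well. For this it is enough to control midpoints, and that follows from adding two instances of (1.1).

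The passage from midpoints to a fixed point (Lemma 3.2) is not new. It adapts the classical argument for nonexpansive mappings associated with Göhde [8] and Goebel [9] (see also [10, Chapter 10]), and we include it in full. Testing an inequality such as (1.1) along a segment is also a familiar device for monotone operators.

## 2. Preliminaries

Smoothness of $E$ means that for each $u\in E$ there is exactly one $Ju\in E^*$ with $\langle u,Ju\rangle=\|u\|^2=\|Ju\|^2$. Every 2-uniformly smooth space is smooth. Uniform convexity means that $a_n-b_n\to0$ whenever $\|a_n\|,\|b_n\|\le1$ and $\|(a_n+b_n)/2\|\to1$.

We quote one textbook fact (see [11]). If $E$ is uniformly convex and smooth and $K\subset E$ is nonempty, closed and convex, then each $x\in E$ has a unique nearest point $P_Kx$ in $K$, and

$$
\langle z-P_Kx,\,J(x-P_Kx)\rangle\le0,\qquad z\in K. \tag{2.1}
$$

Uniform convexity will be used in the following rescaled form.

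**Lemma 2.1.** *Let $E$ be uniformly convex and $d\ge0$. If $\limsup\|a_n\|\le d$, $\limsup\|b_n\|\le d$ and $\liminf\|(a_n+b_n)/2\|\ge d$, then $a_n-b_n\to0$.*

*Proof.* The case $d=0$ is clear. If $d>0$, divide $a_n$ and $b_n$ by $\max\{d,\|a_n\|,\|b_n\|\}$, which tends to $d$, and apply the definition. $\square$

## 3. Main Results

In this section $E$ is uniformly convex and smooth, each $T_i:C\to C$ is a $\lambda_i$-strict pseudocontraction, and $\mathcal F\ne\emptyset$. Put

$$
A_i=I-T_i,\qquad \lambda=\min_i\lambda_i,\qquad r(z)=\sum_{i=1}^N\|A_iz\|.
$$

By (1.1),

$$
\lambda\|A_iu-A_iv\|^2\le\langle A_iu-A_iv,J(u-v)\rangle,\qquad u,v\in C. \tag{3.1}
$$

Hence each $A_i$ is $(1/\lambda)$-Lipschitz, and $r$ is a Lipschitz function whose zero set is $\mathcal F$.

**Lemma 3.1.** *If $\{a_n\},\{b_n\}\subset C$ are bounded and $r(a_n),r(b_n)\to0$, then $r((a_n+b_n)/2)\to0$. Moreover, $\mathcal F$ is closed and convex.*

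*Proof.* For $a,b\in C$ let $m=(a+b)/2$ and $h=a-m=m-b$. Adding (3.1) for the pairs $(a,m)$ and $(m,b)$, and discarding a square on the left, gives

$$
\lambda\|A_ia-A_im\|^2\le\langle A_ia-A_ib,Jh\rangle\le\big(r(a)+r(b)\big)\|h\|. \tag{3.2}
$$

This proves the first assertion. Taking constant sequences shows that the closed set $\mathcal F$ is stable under midpoints, so it is convex. $\square$

**Lemma 3.2.** *If $D\subset C$ is nonempty, bounded, closed and convex, and $\inf_Dr=0$, then $D\cap\mathcal F\ne\emptyset$.*

*Proof.* The numbers $\rho_k=\inf\{\|z\|:z\in D,\ r(z)\le1/k\}$ form a bounded nondecreasing sequence. Let $\rho$ be its limit, and choose $z_k\in D$ with $r(z_k)\le1/k$ and $\|z_k\|\le\rho_k+1/k$.

Let $k_n,l_n\to\infty$. The midpoints $m_n=(z_{k_n}+z_{l_n})/2$ lie in $D$, and $r(m_n)\to0$ by Lemma 3.1. Hence $\liminf\|m_n\|\ge\rho_k$ for every $k$, so $\liminf\|m_n\|\ge\rho$. Lemma 2.1 gives $z_{k_n}-z_{l_n}\to0$. Thus $\{z_k\}$ is a Cauchy sequence, and its limit is a zero of $r$ in $D$. $\square$

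**Theorem 3.3.** *Let $C$ be a nonempty closed convex subset of a uniformly convex and smooth real Banach space. Let $T_i:C\to C$, $1\le i\le N$, be $\lambda_i$-strict pseudocontractions with $\mathcal F\ne\emptyset$, and assume (1.3). Then (1.2) is well defined, and $x_n\to P_{\mathcal F}x$ strongly if and only if (B) holds.*

*In particular, $x_n\to P_{\mathcal F}x$ if $C$ is bounded or, more generally, if $\{z\in C:r(z)\le\varepsilon\}$ is bounded for some $\varepsilon>0$.*

*Proof.* Put $p=P_{\mathcal F}x$, $d=\|x-p\|$, $f=J(x-p)$ and $\varepsilon_n=t_n\|x_n-y_n\|$.

(I) *The tolerances tend to zero.* Since $p\in S_n\subset C_n\subset C$, the iterates are well defined and

$$
\|x-x_{n+1}\|\le d. \tag{3.3}
$$

So $\{x_n\}$ is bounded. As $\|x_n-y_n\|\le r(x_n)$ and $r$ is Lipschitz, we get $\varepsilon_n\to0$.

(II) *A half-space contains the convex hulls.* Assume (B). Replacing $B$ by $\overline{\operatorname{co}}\,B$, we may take $B$ closed and convex. Fix $\eta>0$. By (2.1), the bounded closed convex set

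$$
D=\{z\in B:\langle z-p,f\rangle\ge\eta\}
$$

does not meet $\mathcal F$. By Lemma 3.2, either $D$ is empty or $\inf_Dr>0$. Since $r\le\varepsilon_n$ on $S_n$, it follows that for all large $n$

$$
S_n\cap B\subset\{z\in E:\langle z-p,f\rangle\le\eta\}.
$$

This half-space is closed and convex, so it contains $w_n$. As $\eta$ was arbitrary,

$$
\limsup_{n\to\infty}\,\langle w_n-p,f\rangle\le0. \tag{3.4}
$$

(III) *Strong convergence.* If $d=0$, then $x_{n+1}=p$ by (3.3). Let $d>0$. Since $\|f\|=d$,

$$
d\,\Big\|\frac{(x-w_n)+(x-p)}2\Big\|\ge\Big\langle x-p-\frac{w_n-p}2,\,f\Big\rangle=d^2-\frac12\langle w_n-p,f\rangle .
$$

By (3.4), the norm on the left has lower limit at least $d$. By (3.3) and (B), $\limsup\|x-w_n\|\le d$. Lemma 2.1 with $a_n=x-w_n$ and $b_n=x-p$ gives $w_n\to p$, and hence $x_n\to p$.

Conversely, if $x_n\to p$, then (B) holds with $B=\{p\}$ and $w_n=p$.

Finally, suppose that $B=\{z\in C:r(z)\le\varepsilon\}$ is bounded. Then (B) holds with $w_n=x_{n+1}$ when $\varepsilon_n\le\varepsilon$, and $w_n=p$ for the finitely many other $n$. $\square$

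On an arbitrary closed convex domain, (B) can be enforced by discarding the remote part of $S_n$. This requires no knowledge of the location of $\mathcal F$.

**Corollary 3.4.** *Let $E$, $C$, $T_i$ and the parameters be as in Theorem 3.3, with $C$ possibly unbounded. In (1.2), replace $C_n$ by $\overline{\operatorname{co}}\,S_n'$, where*

$$
S_n'=\{z\in S_n:\|z-x\|\le\operatorname{dist}(x,S_n)+1\}.
$$

*Then the resulting sequence converges strongly to $P_{\mathcal F}x$.*

*Proof.* Since $p\in S_n$, the set $S_n'$ is nonempty and $\operatorname{dist}(x,S_n')=\operatorname{dist}(x,S_n)\le d$. So the iterates are well defined, (3.3) holds, and $\varepsilon_n\to0$ as in (I). Condition (B) holds with $B=\{z\in C:\|z-x\|\le d+1\}$ and $w_n=x_{n+1}$. Steps (II) and (III) use nothing else about the iterates. $\square$

We now show that the hypotheses of [5, Theorem 3.2] do not imply its conclusion.

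**Example 3.5.** Let $C=E$ be the Hilbert space $\mathbb R\oplus\ell^2$, which is uniformly convex and 2-uniformly smooth. Let $\{e_k\}_{k\ge1}$ be the standard basis of $\ell^2$, put $\theta_k=1/k$, and define

$$
T(s,v)=\bigg(\Big(\sum_{k\ge1}v_k^2\sin^2\theta_k\Big)^{1/2},\ \sum_{k\ge1}(v_k\cos\theta_k)\,e_k\bigg).
$$

The reverse triangle inequality, applied to the first coordinate, gives

$$
\|T(s,v)-T(s',v')\|^2\le\sum_{k\ge1}(v_k-v_k')^2(\sin^2\theta_k+\cos^2\theta_k)=\|v-v'\|^2 .
$$

So $T$ is nonexpansive, and hence a $\tfrac12$-strict pseudocontraction. A fixed point $(s,v)$ has $v=0$, because $\cos\theta_k\ne1$, and then $s=0$. Taking $T_1=\dots=T_N=T$, we have $\mathcal F=\{0\}$.

Let $x=(1,0)$, so that $Tx=0$ and $\|x-Tx\|=1$. The points $z_k^\pm=(1,\pm e_k/\sin\theta_k)$ satisfy $Tz_k^\pm=(1,\pm e_k\cot\theta_k)$. Therefore

$$
\frac{z_k^++z_k^-}2=x,\qquad \|z_k^\pm-Tz_k^\pm\|=\frac{1-\cos\theta_k}{\sin\theta_k}=\tan\frac{\theta_k}2\longrightarrow0 .
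$$

Suppose that $x_n=x$. Then $t_n\|x_n-y_n\|=t_n>0$, so $z_k^\pm\in S_n$ for large $k$. Hence $x\in C_n$ and $x_{n+1}=x$. By induction, for every $N$ and all parameters satisfying (1.3),

$$
x_n=(1,0)\quad\text{for all }n,\qquad\text{whereas}\qquad P_{\mathcal F}x=0 .
$$

The case $N=1$ also refutes [5, Corollary 3.3].

**Remark 3.6.** The gap in [5] lies in estimate (3.10) of that paper. There Bruck's inequality is applied, with the same function $\gamma$ for all $n$, to points $z_j\in S_n$ having a convex combination within $t_n$ of $x_{n+1}$. But $\gamma$ depends on the radius of a ball containing the $z_j$, and boundedness of $\{x_n\}$ does not bound these points. In Example 3.5, $\|z_k^\pm\|\to\infty$. If the $z_j$ can be chosen in one ball for all $n$, as that argument requires, then (B) holds and Theorem 3.3 applies.
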